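# Measuring All Flows Using a Constant Number of One-Directional Stages

Claude

*Autonomous unpublished manuscript*

***Abstract*— A packet in a switch pipeline cannot return to memory that it has already passed. The Elastic sketch of Yang et al. obeys this rule and bounds the error of one flow with probability $1-\delta$, using about $\ln(1/\delta)$ arrays of counters. We propose the Relay sketch, which obeys the same rule with a constant number of stages and one memory access per stage. It never under-estimates. With probability $1-\delta$, for all flows and at all times, its error is at most $1/k$ times the traffic outside the $k$ largest flows. It uses $O(k+\log^{10}(\omega/\delta))$ cells of $O(\omega)$ bits, where $\omega=\lceil\log(2nN/\delta)\rceil$ for $n$ flow IDs and at most $N$ packets. When the first term dominates and $\delta$ is at least inverse polynomial in $nN$, this matches the error and memory of Space-Saving, which is not one-directional. The best earlier one-directional guarantee we know uses $O(\log\log k)$ stages for the larger error $N/k$. We assume unit updates, a stream fixed in advance, fully random hash functions, and unrestricted computation on a cell. The result is asymptotic and its constants are large.**

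***Index Terms*— Sketches, network measurements, one-directional insertion, tail error bound.**

## I. Introduction

FLOW sizes underlie many network measurement tasks, from accounting to attack detection. On fast links they are estimated by sketches placed in a hardware pipeline. Yang et al. [1] therefore require insertions to be *one-directional*: a packet visits the arrays of the sketch in a fixed order and never backtracks.

Their Elastic sketch places a heavy part of $B$ buckets in front of a light part, which is a Count-Min sketch [2] with $\lceil\ln(1/\delta)\rceil$ arrays of $\lceil e/\epsilon\rceil$ counters. Its main guarantee [1, Theorem 4] is that, for each flow $i$,

$$\hat f_i\le f_i+\epsilon\|\mathbf f_l\|_1\quad\text{with probability at least }1-\delta, \tag{1}$$

where $\|\mathbf f_l\|_1$ is the number of packets in the light part. This guarantee has three weaknesses.

The first is the cost of confidence. Both the number of stages and the size of the light part grow as $\ln(1/\delta)$.

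The second is coverage. Inequality (1) concerns one flow at one time. Extending it to all flows by a union bound increases both costs further.

The third is the error term. It depends on the packet order and on collisions in the heavy part. The best one can hope for is that $\|\mathbf f_l\|_1$ equals $\mathrm{tail}_B(\mathbf f)$, the number of packets outside the $B$ largest flows.

If backtracking is allowed, the Misra–Gries and Space-Saving algorithms [3], [4] have none of these weaknesses. They achieve error $\mathrm{tail}_k(\mathbf f)/k$ with $O(k)$ counters [5]. Among one-directional designs, ReliableSketch [6] covers all flows with nearly the same memory. However, its number of layers grows with $k$, and its error is a preset fraction of the whole traffic.

In this paper, we show that the guarantee of Space-Saving can be obtained, with high probability, in a constant number of one-directional stages. Our Relay sketch has two kinds of components. A *sink* is accurate but wastes a polylogarithmic factor of memory. A *filter* wastes only a constant factor, and forwards a stream that is easier to measure. Five levels of filters make the sinks affordable.

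Our contributions, all in the model of Section II-A, are as follows:

- We prove that $f_i\le\hat f_i\le f_i+\mathrm{tail}_k(\mathbf f)/k$ for all flows and all times with probability $1-\delta$, using $O(1)$ stages and $O(k+\log^{10}(\omega/\delta))$ cells (Theorem 8). The left inequality always holds.
- We show that this implies the error bound in (1), and that the memory is optimal over a wide range of parameters (Theorem 9).
- We give two techniques that replace backtracking. One selects a good hash function before a table is reached. The other certifies upper bounds for many buckets using few exact counters.

The improvement has a price. A query reads $O(\log^4(k\omega/\delta))$ cells, the additive memory term dominates for small $k$, and the constants are far too large for present switches. We report no experiments.

## II. Background and Related Work

### A. Challenges of One-Directional Measurements

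A stream consists of at most $N$ packets with flow IDs in $[n]=\{1,\dots,n\}$. Each packet adds one to the size of its flow. The stream and its order are arbitrary, but are fixed before the random choices of the sketch. We write $\mathbf f(t)$ for the vector of flow sizes after $t$ packets.

Throughout, $1\le k\le n$ is an integer, $0<\delta\le 1/2$, and $\omega=\lceil\log(2nN/\delta)\rceil$. Logarithms are binary, and a power of two means one of $1,2,4,\dots$.

**Definition 1:** A *one-directional sketch with $s$ stages* consists of $s$ arrays of $O(\omega)$-bit cells. An insertion visits the arrays in a fixed order, reads and rewrites at most one cell in each, and carries $O(\omega)$ bits from one stage to the next. Computation on these bits, random coins, and fully random hash functions are not charged.

For $\delta\ge(nN)^{-O(1)}$, a cell has the size of a constant number of Elastic heavy buckets. Fully random hashing is also assumed in [1, Theorem 1] and [7].

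There are two challenges in this model. First, large flows collide in a hash table, and the stage that sees a collision cannot tell the earlier stage that chose the address. Second, approximate counters can be packed many to a cell, but they may under-estimate.

### B. Methods for Flow Size Estimation

Table I compares the closest guarantees. For the Elastic sketch, we take $B=k$ and $\epsilon=1/k$.

**TABLE I. Guarantees With Failure Probability $\delta$**

| Sketch | Stages | Cells | Error | Coverage |
|---|---|---|---|---|
| Elastic [1] | $O(\log\frac1\delta)$ | $O(k\log\frac1\delta)$ | $\lVert\mathbf f_l\rVert_1/k$ | one flow |
| ReliableSketch [6] | $O(\log\log k)$ | $O(k+\log\frac1\delta)$ | $N/k$, preset | all flows |
| Space-Saving [4], [5] | needs backtracking | $O(k)$ | $\mathrm{tail}_k/k$ | all flows, never fails |
| Relay | $O(1)$ | $O(k+\log^{10}\frac\omega\delta)$ | $\mathrm{tail}_k/k$ | all flows |

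ReliableSketch is the closest work. Most of its insertions stop early, so its amortized time is nearly constant, but a pipeline must provide all its layers. Unlike our design, it is practical and accepts weighted updates.

Ben Mazziane et al. [7] determine the limiting behavior of the Elastic sketch on i.i.d. streams, whereas we allow any stream. HashPipe [8] adapts Space-Saving to a pipeline without retaining its guarantee. PRECISION [9] recirculates some packets. MV-Sketch [10] uses $O(\log(1/\delta))$ rows, as Count-Min does.

Several of our ingredients are known:

- The vote cell is due to Boyer and Moore [11], and its use for sensing errors is central to [6].
- The approximate counter is Csűrös's version [13] of the Morris counter [12].
- Screening out small flows with counters appears in [14], [15], and the split into heavy and light parts comes from [1].
- Doubly exponential decay along a cascade appears in [16] and [6].
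- Word-sized directories are standard in compact hash tables, such as [17].
- Our test tables resemble the sampled row updates of NitroSketch [18] and the sampled comparison of cache policies in [19].

## III. Relay Sketches

### A. Basic Units

**Parameters:** Let $C_0$ be a sufficiently large absolute constant. Let $a$ be the least power of two with

$$L:=a^4\ge C_0\log(k\omega/\delta).$$

Let $m$ be the least power of two with $m\ge4(a+\log\omega)$. Put $M=a^2m$ and $\kappa=8L$. Then

$$m\le L=O(\omega),\qquad M\log\omega=O(\omega^{3/4}\log\omega)=O(\omega). \tag{2}$$

Thus one cell can hold $M$ numbers of $O(\log\omega)$ bits. All hash functions and coins below are independent.

**Vote cell:** A vote cell holds some packets of a single flow, represented by an ID and a count. If the cell is empty or holds the flow of the arriving packet, it keeps the packet. Otherwise, it *ejects a pair* consisting of the arriving packet and one held packet.

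**Approximate counter:** The state is an integer $y$, initially $0$, with value $v(y)=\sum_{z=0}^{y-1}2^{\lfloor z/L\rfloor}$. If $v(y)<N$, an arriving packet increments $y$ with probability $2^{-\lfloor y/L\rfloor}$. Otherwise, $y$ stays unchanged. Since $y\le L\omega$, the state takes $O(\log\omega)$ bits. The value never decreases and equals $1$ after the first packet.

Each component below stores, forwards, or discards every packet it receives. A query for flow $i$ returns the number $\ell_i$ of its stored packets and a *slack* $e_i$.

**Definition 2:** A component is *sound* if, for every outcome of its random choices and every flow $i$, the slack $e_i$ never decreases and is always at least the number of discarded packets of flow $i$.

### B. The Sink

**Rationale:** When only a few flows are large, one of several hash functions will separate them. We identify that function in earlier stages, by testing each candidate on a sample of the packets.

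**Data structure:** $\mathrm{Sink}(K)$ hashes flows to $256L^3K$ *blocks*. A block has $r=\lceil L/\log L\rceil$ hash functions $h_1,\dots,h_r$ with range $[18L^3]$. For each $\rho\in[r]$, it has a *test table* and a *main table* of vote cells, both addressed by $h_\rho$. A counter $D_\rho$ counts the pairs ejected from test table $\rho$.

The block also has a *selector* holding the bit lengths $\lceil\log(1+D_\rho)\rceil$, a counter $Z$ of the pairs ejected from all its main tables, and a list with room for $L^4$ pairs. The selector fits in one cell, because $r=O(\omega/\log\omega)$. The sink has $O(KL^7)$ cells in total.

**Insertion:** There are six stages.

1. Choose $\rho\in[r]$ uniformly, and insert a copy of the packet into test table $\rho$.
2. If a pair was ejected, increment $D_\rho$.
3. Update the selector, and read the first index $\rho'$ of minimum bit length.
4. Insert the packet into main table $\rho'$.
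5. If a pair was ejected in stage 4, increment $Z$.
6. Write that pair at position $Z$ of the list if $Z\le L^4$. Otherwise, discard it.

**Query:** In the block of flow $i$, let $\ell_i$ count its packets in the main tables and the list. Let $e_i=\max\{0,Z-L^4\}$. The sink is sound, since a discarded pair contains at most one packet of any flow.

### C. The Filter

**Rationale:** Collisions are rare if there are many more buckets than large flows. We can afford many buckets when each is only an approximate counter. Vote cells are lent to the buckets that are currently large.

**Data structure:** $\mathrm{Filter}(K,G)$ is defined for powers of two $K,G$ with

$$G\le a^{15},\qquad K\ge Ga^2L^2. \tag{3}$$

It has two output streams. It hashes flows to $K/L$ *districts*. Each district has a tracker, a set of groups, and a slack cell.

The *tracker* hashes flows to $2\kappa$ exact counters. Its *scale* $\Lambda$ is the least power of two such that at most $\kappa$ counters have value at least $\Lambda$. *Phase $j$* is the period in which $\Lambda=2^j$. There are at most $\lceil\log N\rceil+1\le\omega$ phases.

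There are $2^{11}\kappa G/m$ *groups* of $M$ *buckets* each, and flows are hashed uniformly to the buckets of their district. Bucket $b$ is an approximate counter with value $\tilde S_b$. It is *hot* if $\tilde S_b\ge\Lambda$, and *cold* otherwise. Each group has three parts:

- The *heavy part* consists of $m$ vote cells, called *slots*. Each slot is unowned or is owned by one bucket of the group.
- The *directory* is one cell holding the $M$ approximate counters and the owners of the slots.
- The *light part* consists of a control cell, $m$ exact counters called *tallies*, and one cell holding a small *mark* $c_b$ for each bucket.

**Insertion:** A packet first updates the tracker and then the approximate counter of its bucket $b$. We call the packet cold if $b$ is cold after these updates. There are four cases.

*Case 1:* $b$ is hot and owns a slot. Insert the packet into that slot. If a pair is ejected, forward one of its packets to each output.

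*Case 2:* $b$ is hot and owns no slot, but some slot of the group is unowned or has a cold owner. Give the first such slot to $b$. Discard its contents, report their number as an *eviction size*, and insert the packet.

*Case 3:* The packet is one of the first $m\Lambda$ cold packets of the group in this phase. Record it in the light part as described below, and discard it.

*Case 4:* None of the above applies. The group *overflows*, and the packet is forwarded to the first output.

**Recording in the light part:** All marks are zero at the start of a phase. If $\Lambda<mL$, put $q=1$ and simply increment $c_b$.

Otherwise, put $q=\Lambda/(mL)$. Divide the Case 3 packets of the group in this phase into *rounds* of $mq$ consecutive packets. There are at most $mL$ rounds. At the start of each round, clear the tallies and draw a fresh random map $\pi:[M]\to[m]$. A packet of bucket $b$ increments tally $\pi(b)$. If the old value of that tally was divisible by $q$, increment $c_{b'}$ for *every* $b'$ with $\pi(b')=\pi(b)$.

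In both situations, report $q\max_{b'}c_{b'}$ as a *light bound*. No mark exceeds $m^2L$, so the marks fit in one cell by (2). The control cell holds $\pi$ and the number of cold packets in the phase.

**Query:** Let $\ell_i$ be the number of packets of flow $i$ in the slot owned by its bucket, or $0$ if there is no such slot. Let $A_j$ and $A'_j$ be the largest eviction size and the largest light bound reported in its district during phase $j$, with value $0$ if there was no report. Then

$$e_i=\sum_j(A_j+A'_j).$$

The slack cell maintains this sum by keeping the total of the finished phases and the two current maxima.

**Overhead:** The tracker takes three stages. The first holds its counters. The second holds, for each $j$, the number $n_j$ of counters that have reached $2^j$. These numbers are packed into $O(\log L)$ cells. The third holds $\Lambda$, and sets it to $2^{j+1}$ when $n_j$ reaches $\kappa+1$. A packet changes at most one $n_j$, so no phase is skipped.

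The directories, slots, control cells, tallies, marks, and slack cells follow in that order, giving nine stages. A cell that needs clearing carries a phase and round stamp, and is cleared on its next access. A district has $O(GL)$ cells, so the filter has $O(GK)$ cells.

### D. The Complete Sketch

Let $K$ be the least power of two with $K\ge\max\{2^{11}k,L^{10}\}$, and let $G_s=a^{2^s-1}$. The Relay sketch is a complete binary tree of depth five. Each node at depth $s\le4$ is a $\mathrm{Filter}(K/G_s,G_s)$ whose two outputs feed its two children. Each leaf is a $\mathrm{Sink}(K/G_5)$. Condition (3) holds because $G_4=a^{15}$ and $G_4^2a^2L^2=L^{10}$.

Packets enter at the root. An insertion delivers at most one packet to each node, so we can lay the nodes out in one pipeline, parents before children. The estimate $\hat f_i$ is the sum of $\ell_i+e_i$ over all nodes.

## IV. Formal Analysis

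### A. Performance of the Basic Units

We measure the difficulty of a stream by a quantity that counts large flows by number and small flows by size.

**Definition 3:** The *load* of a size vector $\mathbf u$ at scale $\theta>0$ is

$$\Phi_\theta(\mathbf u)=\sum_i\min\{1,u_i/\theta\}.$$

The load is nondecreasing and subadditive in $\mathbf u$, and nonincreasing in $\theta$. Also, $\Phi_{\theta/T}\le T\Phi_\theta$ for $T\ge1$.

We use two standard Chernoff bounds. If $X$ is a sum of independent variables in $[0,z]$, then

$$\Pr\{X\ge x\}\le2^{-x/z}\quad\text{for }x\ge6E(X), \tag{4}$$

$$\Pr\{X\le E(X)/2\}\le e^{-E(X)/(8z)}. \tag{5}$$

The constants hidden in $2^{-\Omega(L)}$ below do not depend on $C_0$. Since $L\ge C_0\log\omega$ and $C_0$ is large, such a bound absorbs any fixed polynomial factor in $\omega$ and $L$.

For a set $A$ of packets, let $\mathrm{res}(A)$ be the number of packets outside its largest flow. Call a pair of packets *mixed* if they belong to different flows.

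**Lemma 1:** The function $\mathrm{res}$ is monotone under inclusion. If $A$ contains $p$ disjoint mixed pairs, then $\mathrm{res}(A)\ge p$. An initially empty vote cell that receives $A$ in any order ejects between $\mathrm{res}(A)/2$ and $\mathrm{res}(A)$ pairs.

*Proof:* The value $\mathrm{res}(A)$ is the minimum, over $i$, of the number of packets not in flow $i$. This gives the first two claims. If the cell ejects $D$ pairs, they are disjoint and mixed, so $D\le\mathrm{res}(A)$. All remaining packets belong to one flow, so $\mathrm{res}(A)\le2D$. □

**Lemma 2:** With probability $1-2^{-\Omega(L)}$, an approximate counter is *accurate*: at all times, its value $\tilde S$ and the number $S$ of packets it has received satisfy $S/2\le\tilde S\le2S$.

*Proof:* We use Janson's bounds [20, Theorems 2.1 and 3.1]. Let $X$ be a sum of independent geometric variables on $\{1,2,\dots\}$, with total mean $\mu$ and least success probability $p_*$. Then $\Pr\{X\ge\lambda\mu\}$ for $\lambda\ge1$, and $\Pr\{X\le\lambda\mu\}$ for $0<\lambda\le1$, are at most $e^{-p_*\mu(\lambda-1-\ln\lambda)}$.

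The counter is exact while $y<L$. For $y\ge L$, we have $v(y)\ge L2^{\lfloor y/L\rfloor-1}$, and hence $v(y+1)\le(1+2/L)v(y)$. The number $\tau_y$ of packets needed to reach such a state is a sum of geometric variables with $\mu=v(y)$ and $p_*\mu\ge L/2$. A union bound over at most $L\omega$ states shows that, with probability $1-2^{-\Omega(L)}$, all of them satisfy $\frac23v(y)\le\tau_y\le\frac32v(y)$.

In state $y\ge L$, we then have $S\ge\tau_y\ge v(y)/2$. If $v(y)<N$, then $S<\tau_{y+1}\le2v(y)$. Otherwise, $S\le N\le v(y)$. □

### B. Performance of the Sink

**Theorem 3:** Let $\sigma$ be a power of two. Suppose $\mathrm{Sink}(K)$ receives a fixed stream with $\Phi_\sigma(\mathbf f)\le K$. With probability $1-K2^{-\Omega(L)}$, every slack is at most $\sigma-1$.

*Proof:* Put $\theta=\sigma/(256L^4)$. Then $\Phi_\theta(\mathbf f)\le256L^4K$, so the expected load of a block at scale $\theta$ is at most $L$. By (4), all blocks have load at most $6L$, except with probability $K2^{-\Omega(L)}$. Fix such an assignment and one block. At most $6L$ of its flows have size at least $\theta$; call them large. The other flows have at most $6L\theta$ packets in total.

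Partition *all* packets received by the block up to time $t$ according to $h_\rho$. Let $R_\rho(t)$ be the sum of $\mathrm{res}$ over the parts. By Lemma 1, $R_\rho$ is nondecreasing. Moreover, each of the two tables with index $\rho$ has ejected at most $R_\rho(t)$ pairs by time $t$.

*Some hash function is good.* A given $h_\rho$ fails to be injective on the large flows with probability at most $\binom{6L}{2}/(18L^3)\le1/L$. Except with probability $L^{-r}\le2^{-L}$, some $h_{\rho^*}$ is therefore injective on them. Then, for all $t$,

$$D_{\rho^*}(t)\le R_{\rho^*}(t)\le6L\theta. \tag{6}$$

*The tests expose bad hash functions.* Fix all hash functions, an index $\rho$, and a power of two $x\ge L^3$. Consider the first time at which $R_\rho\ge x$, if there is one. By Lemma 1, the packets received so far contain at least $x/2$ disjoint mixed pairs, each within one part of the partition. Fix such a collection.

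Both packets of a pair are copied to test table $\rho$ with probability $1/r^2\ge1/L^2$, independently for different pairs. By (5), at least $x/(4L^2)$ pairs are copied, except with probability $e^{-L/16}$. Lemma 1 then gives $D_\rho\ge x/(8L^2)$.

Take a union bound over the at most $r\omega$ choices of $(\rho,x)$. Rounding $R_\rho(t)$ down to a power of two, we obtain, for all $\rho$ and $t$,

$$R_\rho(t)\le L^3+16L^2D_\rho(t). \tag{7}$$

*Few pairs are discarded.* For a main table $\rho$ that is ever used, let $t$ be the time of its last use. At that time $D_\rho$ has minimum bit length, so $D_\rho(t)\le2D_{\rho^*}(t)$. By (6) and (7), this table ejects at most $L^3+192L^3\theta$ pairs. Summing over $r\le L$ tables gives

$$Z\le L^4+192L^4\theta=L^4+\tfrac34\sigma.$$

The slack is thus an integer smaller than $\sigma$. A union bound over the blocks completes the proof. □

### C. Performance of the Filter

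*1) The Scale of a District:* In the next three lemmas, a district receives a fixed stream with size vectors $\mathbf u(t)$ and final vector $\mathbf u$. We let $\sigma$ be a power of two with $\Phi_\sigma(\mathbf u)\le\kappa$.

**Lemma 4:** We always have $\Lambda\le\sigma$. With probability $1-2^{-\Omega(L)}$, we have $\Phi_{\Lambda(t)}(\mathbf u(t))\le64\kappa$ for all $t$.

*Proof:* The flows in a tracker counter of value at least $\sigma$ have load at least $1$ at scale $\sigma$. There are thus at most $\kappa$ such counters, and $\Lambda\le\sigma$.

For a power of two $\theta\le 2^{\lceil\log N\rceil}$, consider the first time at which $\Phi_\theta(\mathbf u(t))>64\kappa$, if there is one. If $\Lambda\le\theta$ at that time, some $\kappa$ counters are all smaller than $\theta$. The flows hashed to them have total load less than $\kappa$ at scale $\theta$.

For a fixed set of $\kappa$ counters, this load has expectation greater than $32\kappa$. By (5) and a union bound over the sets, the event has probability at most $4^\kappa e^{-4\kappa}\le2^{-\kappa}$. Otherwise, $\Lambda>\theta$ from that time on. A union bound over at most $\omega$ values of $\theta$ finishes the proof. □

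*2) Error Bound of a District:* The exact tallies make the slack valid even when the approximate counters fail. The fresh maps $\pi$ keep it small.

**Lemma 5:** The filter is sound on every stream. With probability $1-2^{-\Omega(L)}$, the slack of the district is at most $22(\sigma-1)$.

*Proof:* Fix a bucket $b$ and a phase $j$. If tally $\pi(b)$ has reached $y$ in some round, that round has contributed exactly $\lceil y/q\rceil$ to $c_b$. Hence $qc_b$ is at least the number of packets of $b$ discarded in Case 3 during the phase. When $\Lambda<mL$, the two numbers are equal. In either situation, these packets number at most $A'_j$.

A bucket loses a slot only when cold and gains one only when hot. Once hot, it remains hot until the phase ends. It therefore loses a slot at most once in phase $j$, which discards at most $A_j$ packets. Summing over phases proves soundness.

For the upper bound, condition on the hash functions of the district and the coins of its approximate counters. By Lemma 2, we may assume that all these counters are accurate. Write $S_b$ for the true count of bucket $b$. Whenever $b$ is cold, $S_b<2\Lambda$. Consequently, $A_j\le2^{j+1}$, and

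$$\text{each bucket receives at most }2^{j+1}\text{ cold packets in phase }j. \tag{8}$$

If $\Lambda=2^j<mL$, this gives $A'_j\le2\Lambda$.

Now suppose $\Lambda=2^j\ge mL$. Our conditioning determines the packets of every round, but not the maps $\pi$. In each round, count the packets of other buckets that share the tally of $b$. These counts are independent across rounds and lie in $[0,\Lambda/L]$. Their total expectation is at most $m\Lambda/m=\Lambda$. By (4), their sum is at most $6\Lambda$, except with probability $2^{-6L}$.

Rounding up adds at most $q$ to $qc_b$ in each of at most $mL$ rounds. Together with (8), this gives

$$qc_b\le2\Lambda+6\Lambda+qmL=9\Lambda.$$

After a union bound over buckets and phases, $A_j+A'_j\le11\cdot2^j$ for every $j$.

In phase $0$, every bucket that has received a packet is hot, so $A_0=A'_0=0$. By Lemma 4, the slack is at most $11\sum_{j=1}^{\log\sigma}2^j=22(\sigma-1)$. □

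*3) Load of the Forwarded Stream:* We next show that a district forwards little load, whatever the packet order.

**Lemma 6:** Let $\mathbf g$ be the size vector of all packets forwarded by the district, on both outputs together. Then

$$E\big(\Phi_\sigma(\mathbf g)\big)\le\frac{65\kappa}{Ga^2}.$$

*Proof:* Fix a tracker hash function for which the conclusion of Lemma 4 holds. This determines the phases $0,\dots,J$ and the last time $t_j$ of each phase. The hash function for the buckets remains uniformly random. Put

$$x_i^j=\min\{1,u_i(t_j)/2^j\},\qquad\text{so that}\qquad\sum_ix_i^j\le64\kappa.$$

Let $X_b^j$ and $X_\Gamma^j$ be the sums of $x_i^j$ over the flows of bucket $b$ and of group $\Gamma$. Define

$$Q_j=\sum_{\Gamma:\,X_\Gamma^j\ge m/2}X_\Gamma^j,\qquad P_j=\sum_{b:\,X_b^j\ge1/2}\Big(X_b^j-\max_{i\in b}x_i^j\Big).$$

We claim that, if all approximate counters are accurate, then

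$$\Phi_\sigma(\mathbf g)\le\sum_{j=0}^JQ_j+8\sum_{j=0}^J2^{j-J}P_j. \tag{9}$$

By subadditivity, we may treat overflows and ejected pairs separately. Note that a bucket that is hot at some time in phase $j$ has $S_b(t_j)\ge2^{j-1}$, and therefore $X_b^j\ge1/2$.

*Overflows.* Suppose group $\Gamma$ overflows in phase $j$. One possibility is that its $m$ slots have hot owners, which gives $X_\Gamma^j\ge m/2$. The other is that it receives more than $m2^j$ cold packets in the phase. By (8), flow $i$ supplies at most $\min\{u_i(t_j),2^{j+1}\}\le2^{j+1}x_i^j$ of them, so again $X_\Gamma^j\ge m/2$.

The packets that overflow from $\Gamma$ in phase $j$ all arrive by time $t_j$. Since $2^j\le\sigma$, their load at scale $\sigma$ is at most $X_\Gamma^j$. This accounts for the first sum in (9).

*Ejected pairs.* Consider a bucket $b$ that is hot at some time, and let $j$ be the last phase in which this happens. Let $\mathbf g^b$ be the size vector of the pairs ejected from slots while $b$ owned them. All these packets arrive by time $t_j$.

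Let $i^*$ maximize $x_i^j$ within $b$. For $i\ne i^*$, we have $g_i^b\le u_i(t_j)$. Since each pair is mixed, $g_{i^*}^b\le\sum_{i\in b,\,i\ne i^*}u_i(t_j)$. Hence

$$\Phi_{2^j}(\mathbf g^b)\le2\big(X_b^j-x_{i^*}^j\big). \tag{10}$$

If $j<J$, then $b$ is cold in phase $j+1$, so $S_b(t_j)<4\cdot2^j$. Every entry of $\mathbf g^b$ is then below $4\cdot2^j$, and

$$\Phi_\sigma(\mathbf g^b)\le\frac{\|\mathbf g^b\|_1}{2^J}\le4\cdot2^{j-J}\Phi_{2^j}(\mathbf g^b).$$

If $j=J$, the same final bound holds because $2^J\le\sigma$. Combining it with (10) and summing over buckets proves (9).

*Expectations.* We bound the right side of (9) without conditioning on accuracy. Given the group of flow $i$, the other flows contribute to $X_\Gamma^j$ with expectation at most $64\kappa m/(2^{11}\kappa G)\le m/32$. For $X_\Gamma^j\ge m/2$, they must contribute at least $m/2-1\ge m/4$. By (4), this has probability at most $2^{-m/4}$. Therefore,

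$$\sum_jE(Q_j)\le64\kappa\omega2^{-m/4}\le64\kappa2^{-a}.$$

If $X_b^j\ge1/2$, then

$$X_b^j-\max_{i\in b}x_i^j\le2X_b^j\Big(X_b^j-\max_{i\in b}x_i^j\Big)\le2\sum_{\substack{i,i'\in b\\i\ne i'}}x_i^jx_{i'}^j,$$

where the sum is over ordered pairs. The district has $2^{11}\kappa Ga^2$ buckets, so

$$E(P_j)\le\frac{2(64\kappa)^2}{2^{11}\kappa Ga^2}=\frac{4\kappa}{Ga^2}.$$

Finally, the tracker or some approximate counter fails with probability $2^{-\Omega(L)}$. Even then $\mathbf g\le\mathbf u$, so $\Phi_\sigma(\mathbf g)\le\kappa$. Altogether,

$$E\big(\Phi_\sigma(\mathbf g)\big)\le\frac{64\kappa}{Ga^2}+64\kappa2^{-a}+\kappa2^{-\Omega(L)}.$$

Since $Ga^2\le a^{17}$ and $C_0$ is large, the last two terms total at most $\kappa/(Ga^2)$. □

**Theorem 7:** Let $\sigma$ be a power of two. Suppose $\mathrm{Filter}(K,G)$ receives a fixed stream with $\Phi_\sigma(\mathbf f)\le K$. With probability $1-K2^{-\Omega(L)}$, every slack is at most $22(\sigma-1)$, and each output has load at most $K/(aG)$ at scale $\sigma$.

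*Proof:* The expected load of a district is at most $L$. By (4), all districts have load at most $\kappa=8L$, except with probability $K2^{-8L}$. Fix such an assignment. Lemma 5 and a union bound give the claim about the slacks.

The loads forwarded by different districts are now independent and lie in $[0,8L]$. By Lemma 6, their total expectation is at most $520K/(Ga^2)$. For large $C_0$ we have $a\ge3120$, so (4) applies with $x=K/(aG)$. By (3), $x/(8L)\ge aL/8\ge L$. The total forwarded load therefore exceeds $K/(aG)$ with probability at most $2^{-L}$. □

### D. Performance of the Relay Sketch

We can now prove the main result.

**Theorem 8:** In the model of Section II-A, the Relay sketch is one-directional, has $471$ stages, and uses $O(k+\log^{10}(\omega/\delta))$ cells of $O(\omega)$ bits. A query reads $O(\log^4(k\omega/\delta))$ cells. The sketch never under-estimates a flow. For every fixed stream, with probability at least $1-\delta$,

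$$f_i(t)\le\hat f_i(t)\le f_i(t)+\frac{\mathrm{tail}_k(\mathbf f(t))}{k}\qquad\text{for all flows }i\text{ and all times }t. \tag{11}$$

*Proof:* There are $31$ filters of nine stages and $32$ sinks of six stages, for a total of $471$. Each filter has $O(K)$ cells. Each sink has $O(KL^7/a^{31})=O(K)$ cells. Moreover,

$$K=O(k+L^{10})=O\big(k+\log^{10}(\omega/\delta)\big),$$

because $\log^{10}k=O(k)$. A query reads $O(1)$ cells of each filter and $O(L^4)$ cells of each sink.

After each insertion, every packet is either stored in exactly one node or has been discarded by exactly one node. Let $\bar e_i$ be the sum of the slacks of flow $i$ over all nodes. By soundness, $\bar e_i$ is nondecreasing, and we always have

$$f_i\le\hat f_i\le f_i+\bar e_i. \tag{12}$$

Let $\sigma(t)$ be the least power of two with $\Phi_{\sigma(t)}(\mathbf f(t))\le K$. Fix $t$, write $\sigma=\sigma(t)$, and consider the first $t$ packets. Once we condition on the random choices of the ancestors of a node, its input is a fixed stream of at most $N$ packets.

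Since $aG_s^2=G_{s+1}$, Theorem 7 shows inductively that each node at depth $s$ receives load at most $K/G_s$ at scale $\sigma$. Theorem 3 then applies to the leaves. Thus, except with probability $K2^{-\Omega(L)}$,

$$\bar e_i(t)\le(31\cdot22+32)(\sigma(t)-1)=714(\sigma(t)-1)\quad\text{for all }i. \tag{13}$$

The function $\sigma(t)$ depends only on the stream and takes at most $\omega$ values. Apply (13) at the last time at which each value is taken. Since the slacks are nondecreasing, (13) then holds at all times. The total failure probability is at most $\omega K2^{-\Omega(L)}$, which is at most $\delta$ for large $C_0$.

If $\sigma(t)=1$, then (12) and (13) show that all estimates are exact. Otherwise, the minimality of $\sigma(t)$ gives

$$K<\Phi_{\sigma(t)/2}(\mathbf f(t))\le k+\frac{2\,\mathrm{tail}_k(\mathbf f(t))}{\sigma(t)}.$$

As $K-k\ge2047k$, we obtain $714\,\sigma(t)\le\mathrm{tail}_k(\mathbf f(t))/k$. This proves (11). □

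### E. Error Bound Comparison

We finally compare Theorem 8 with (1), and with the standard counting bound on memory.

**Theorem 9:**

1) Let $k=\max\{B,\lceil1/\epsilon\rceil\}\le n$. The error bound in (11) is at most $\epsilon\|\mathbf f_l\|_1$ for every run of the basic Elastic sketch with $B$ heavy buckets on the same stream.

2) Let $k\le\min\{n,N\}$. Any sketch that satisfies (11) with probability at least $1/2$ on every stream needs at least $k\log(nN/k^2)-1$ bits, even with backtracking and free randomness.

*Proof:* The heavy part of the Elastic sketch holds packets of at most $B$ flows. Hence $\|\mathbf f_l\|_1\ge\mathrm{tail}_B(\mathbf f)\ge\mathrm{tail}_k(\mathbf f)$. Together with $1/k\le\epsilon$, this gives the first claim.

There are $\binom nk\binom Nk\ge(nN/k^2)^k$ size vectors with exactly $k$ positive entries and sum at most $N$. Each has $\mathrm{tail}_k=0$, so (11) recovers it exactly. By averaging, some fixed choice of the randomness recovers at least half of these vectors. They must lead to different memory states, which gives the second claim. □

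Thus, whenever $B+1/\epsilon\ge\log^{10}(\omega/\delta)$, the bound in (1) is achieved for all flows and all times with $O(1)$ stages and $O(B+1/\epsilon)$ cells. The memory of Theorem 8 is optimal up to a constant factor when $\delta\ge(nN)^{-O(1)}$ and

$$\log^{10}(\omega/\delta)\le k\le\min\{n,N\}^{1-\gamma}$$

for a fixed $\gamma>0$.

## V. Applications

In this section, write $\Delta=\mathrm{tail}_k(\mathbf f)/k$.

**Flow Size Estimation:** A query also returns $\bar e_i$. By (12), the interval $[\hat f_i-\bar e_i,\hat f_i]$ always contains $f_i$. The proof of Theorem 8 shows that, with probability at least $1-\delta$, all these intervals have length at most $\Delta$.

**Heavy Hitter Detection:** On the same event, every flow larger than $\Delta$ has a stored packet, so a scan of the memory finds its ID. Given a threshold $T>\Delta$, report the stored flows with $\hat f_i\ge T$. This reports every flow of size at least $T$ and no flow smaller than $T-\Delta$.

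**Heavy Change Detection:** Use one sketch for each of two time windows, with error bounds $\Delta_1$ and $\Delta_2$. With probability at least $1-2\delta$, the change of every flow is estimated within $\max\{\Delta_1,\Delta_2\}$. On that event, every flow whose change exceeds this amount is stored in at least one of the sketches.

## VI. Conclusion

We have shown that a constant number of one-directional stages suffices for the tail error bound of Space-Saving, with high probability and without under-estimation. The memory is $O(k)$ cells once $k\ge\log^{10}(\omega/\delta)$. In this range, the factor $\ln(1/\delta)$ in the guarantee of the Elastic sketch disappears from both the stages and the number of cells, and the bound holds for all flows at all times. The proof needs unit updates, a stream fixed in advance, fully random hashing, and unrestricted computation on a cell. Removing these assumptions, and reducing the constants to a practical size, remain open.

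## References

[1] T. Yang, J. Jiang, P. Liu, Q. Huang, J. Gong, Y. Zhou, R. Miao, X. Li, and S. Uhlig, "Adaptive measurements using one Elastic sketch," *IEEE/ACM Trans. Netw.*, 2019, doi: 10.1109/TNET.2019.2943939.

[2] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, vol. 55, no. 1, 2005.

[3] J. Misra and D. Gries, "Finding repeated elements," *Sci. Comput. Program.*, vol. 2, no. 2, 1982.

[4] A. Metwally, D. Agrawal, and A. El Abbadi, "Efficient computation of frequent and top-k elements in data streams," in *Proc. ICDT*, 2005.

[5] R. Berinde, P. Indyk, G. Cormode, and M. J. Strauss, "Space-optimal heavy hitters with strong error bounds," *ACM Trans. Database Syst.*, vol. 35, no. 4, 2010.

[6] Y. Wu *et al.*, "Approaching 100% confidence in stream summary through ReliableSketch," 2024, arXiv:2406.00376.

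[7] Y. Ben Mazziane, V. Kumar B. R., and O. Marfoq, "Elastic sketch under random stationary streams: Limiting behavior and near-optimal configuration," 2026, arXiv:2603.16786.

[8] V. Sivaraman, S. Narayana, O. Rottenstreich, S. Muthukrishnan, and J. Rexford, "Heavy-hitter detection entirely in the data plane," in *Proc. Symp. SDN Res.*, 2017.

[9] R. Ben Basat, X. Chen, G. Einziger, and O. Rottenstreich, "Efficient measurement on programmable switches using probabilistic recirculation," in *Proc. IEEE ICNP*, 2018.

[10] L. Tang, Q. Huang, and P. P. C. Lee, "MV-Sketch: A fast and compact invertible sketch for heavy flow detection in network data streams," in *Proc. IEEE INFOCOM*, 2019.

[11] R. S. Boyer and J S. Moore, "MJRTY: A fast majority vote algorithm," in *Automated Reasoning: Essays in Honor of Woody Bledsoe*, 1991.

[12] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, vol. 21, no. 10, 1978.

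[13] M. Csűrös, "Approximate counting with a floating-point counter," in *Proc. COCOON*, 2010.

[14] C. Estan and G. Varghese, "New directions in traffic measurement and accounting: Focusing on the elephants, ignoring the mice," *ACM Trans. Comput. Syst.*, vol. 21, no. 3, 2003.

[15] Y. Zhou *et al.*, "Cold filter: A meta-framework for faster and more accurate stream processing," in *Proc. ACM SIGMOD*, 2018.

[16] A. Z. Broder and A. R. Karlin, "Multilevel adaptive hashing," in *Proc. ACM-SIAM SODA*, 1990.

[17] M. A. Bender, A. Conway, M. Farach-Colton, W. Kuszmaul, and G. Tagliavini, "Iceberg hashing: Optimizing many hash-table criteria at once," *J. ACM*, vol. 70, no. 6, 2023.

[18] Z. Liu *et al.*, "NitroSketch: Robust and general sketch-based monitoring in software switches," in *Proc. ACM SIGCOMM*, 2019.

[19] M. K. Qureshi, A. Jaleel, Y. N. Patt, S. C. Steely, and J. Emer, "Adaptive insertion policies for high performance caching," in *Proc. ISCA*, 2007.

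[20] S. Janson, "Tail bounds for sums of geometric and exponential variables," *Statist. Probab. Lett.*, vol. 135, 2018, arXiv:1709.08157.
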